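\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\cP{\mathcal{P}}
\def\PI{\mathcal{P}_{\mathrm{ICL}}}
\def\PC{\mathcal{P}_{\mathrm{CoT}}}
\def\A{\mathcal{A}_{\Theta}}
\def\EN{\mathcal{E}_N}
\def\eps{\varepsilon}
\def\TV{\mathrm{TV}}
\def\KL{D_{KL}}
\def\x{\bm{x}}
\def\y{\bm{y}}
\def\h{\bm{h}}
\def\bt{\bm{t}}
\def\bs{\bm{s}}
\def\bth{\bm{\theta}}

\title{Comprehension, In-Context Learning, and Chain-of-Thought:\\
A Short Proof of the Prompting Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Lai, Lin, Ma, Qi and Sun bound the prediction error of a pretrained Transformer
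under zero-shot, In-Context Learning (ICL) and Chain-of-Thought (CoT) prompts. Their main
result, the CoT bound, rests on three questions: (1) \textit{Why can one Transformer block
represent the language?} (2) \textit{Why does next-token training recover it?} and
(3) \textit{How much posterior mass does a prompt leave on the wrong tasks?}

We answer each by a short elementary argument. Attention separates histories because
distinct exponentials are linearly independent. Training succeeds because a corpus has
few possible empirical distributions. The posterior is controlled by a sum over constant
reasoning paths alone. This gives all three bounds, under the hypotheses used in the
original proofs, with pretraining error of order $\sqrt{\ln N/N}$ in place of $N^{-1/4}$
and with no increase in the other terms. The proof also shows that the CoT bound is at
least one whenever the target path is not constant.
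\end{abstract}

\section{Introduction}
A Large Language Model (LLM) is trained to predict the next token, and is then steered
by its prompt. In-Context Learning \citep{brown2020} places solved examples before the
query. Chain-of-Thought prompting \citep{wei2022} also displays the intermediate steps of
each solution.

\citet{jiao2026a} analyze these strategies in one latent task model, from the training
corpus through to the response. Their main result, Theorem~26, bounds the error under a
CoT prompt by a pretraining error, a delimiter error, a prior mismatch and a term
exponential in $mK$. Here $m$ counts the demonstrations and $K$ is the Hamming separation
between reasoning paths. The proof combines a quantitative memorization theorem, a
uniform generalization bound for Transformers, and a posterior estimate over all paths.

Each of these ingredients delivers more than the theorem needs. Weights are unrestricted,
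so attention only has to distinguish histories, with no margin. The width is exponential
in the context length, so we can afford to treat the trained model as an arbitrary
distribution on documents. Finally, the pretraining prior is supported on constant paths,
so the other competing paths need never be summed. We build a complete proof on these
three observations. Beyond elementary calculus and linear algebra, the only result we
quote is Pinsker's inequality.

\subsection{Related Works}
\paragraph{ICL Theory from a Bayesian Perspective}
The view of prompting as inference of a latent task goes back to \citet{xie2022}, and
\citet{wies2023} gave finite-sample guarantees. \citet{jiang2023} bounded the prediction
error by the ambiguity of the prompt and multiplied ambiguities across demonstrations.
\citet{jiao2026a} added prior imbalance and approximate independence. Our zero-shot and
ICL arguments are condensed forms of these calculations, and we reuse the multiplication
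of posterior odds for CoT.

\paragraph{Theory for Chain-of-Thought}
\citet{hu2026} study CoT statistically when the pretraining data already have a multi-step
structure. The framework of \citet{jiao2026a} is presented again in
\citet[Section~6.5]{jiao2026b}. \citet{tong2026} point out that a composed task outside
the pretraining support has zero posterior mass under every prompt, and analyze a
step-by-step protocol instead. The same fact enters the last step of our proof.

\paragraph{Transformer Memorization}
\citet{jiao2026a} extend the separation estimates of \citet{kajitsuka2024} for the Boltzmann
operator to masked attention. We follow the softer route of \citet{madden2024}: make a
scalar attention output injective, then interpolate. The use of analyticity to obtain
injectivity appears there and in \citet{nikolaou2025}. In those works the embeddings are
model parameters; here they are prescribed, and we vary only two attention scalars. The
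triangular ReLU interpolation is that of \citet{zhang2017}.

\paragraph{Pretraining Error}
Our statistical tool is the classical method of types \citep{csiszar1998,cover2006}.
Treating the next-token loss as a likelihood of whole sequences, so that errors do not
accumulate along a response, is also a known idea; see \citet{foster2024}.

\subsection{Contributions}
\begin{itemize}
\item We prove the CoT bound (Theorem~\ref{thm:cot}) from one sum over atomic tasks.
There is no decomposition into Hamming spheres and no comparison of two normalized
posteriors. We also recover the zero-shot and ICL bounds (Theorems~\ref{thm:zero}
and~\ref{thm:icl}).
\item We prove the pretraining bound (Theorem~\ref{thm:pre}) by counting empirical
distributions. This replaces symmetrization, contraction, chaining, pseudo-dimension and
McDiarmid's inequality. The rate improves, and the response length drops out.
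\item We prove exact memorization (Lemma~\ref{lem:mem}) with no separation estimate.
\end{itemize}
In three places the printed setting of \citet{jiao2026a} differs from the one their proofs
use: the output dimension of the feed-forward layer, the delimiters, and the likelihood
floor. We follow the proofs, and explain each point where it arises.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:setup} fix the architecture and the data model.
Section~\ref{sec:pre} treats pretraining. Sections~\ref{sec:zero}, \ref{sec:icl}
and~\ref{sec:cot} treat zero-shot, ICL and CoT prompts in turn. The appendices contain
the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
Write $[k]=\{1,\dots,k\}$, and let $\circ$ denote concatenation. For distributions $p,q$
on a finite set, $\TV(p,q)=\frac12\sum_\omega|p(\omega)-q(\omega)|$ and
$\KL(p\|q)=\sum_\omega p(\omega)\ln\{p(\omega)/q(\omega)\}$. Pinsker's inequality
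\citep[Lemma~11.6.1]{cover2006} states that $\TV(p,q)\le\sqrt{\KL(p\|q)/2}$.

The vocabulary $\V$ is finite, contains \texttt{<EOS>}, and has at least two elements.
Its tokens and the markers \texttt{<SOS>} and \texttt{<PAD>} are identified with their
embeddings in $\R^d$.

\subsection{Transformer}
\begin{definition}[Transformers of Depth One]
On input $(\bt_1,\dots,\bt_n)$, put $\bm{Z}_k=\bt_k+\bm{P}_{:,k}$, where $\bm{P}$ is the
positional encoder. With one head, masked self-attention returns
\begin{align*}
\bm{H}_k=\bm{Z}_k+\bm{W}^{(O)}\bm{W}^{(V)}
\frac{\sum_{j\le k}\bm{Z}_j\exp\langle\bm{W}^{(K)}\bm{Z}_j,\bm{W}^{(Q)}\bm{Z}_k\rangle}
     {\sum_{j\le k}\exp\langle\bm{W}^{(K)}\bm{Z}_j,\bm{W}^{(Q)}\bm{Z}_k\rangle},
\end{align*}
and each further head adds a term of the same form. The feed-forward layer returns
\[
\bm{H}_k+\bm{W}^{(2)}\big(\bm{W}^{(1)}\bm{H}_k+\bm{b}^{(1)}\big)_++\bm{b}^{(2)}.
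\]
A linear map to $\R^{|\V|}$ and a softmax then give a distribution on $\V$. The class
$\mathcal{T}(W,1)$ consists of the networks in which $d$, the total head size and the
number of hidden units are at most $W$.
\end{definition}

The prediction $p(\cdot\mid\h)$ is read at the last unpadded position of
$\texttt{<SOS>}\circ\h$. Our proof works equally well if it is read at position $n$ of the
padded input.

We take $d\ge|\V|$, appending zero coordinates to the embeddings if necessary. This fits
within the width allowed below, and it matches the construction of
\citet[Appendix~F]{jiao2026a}, whose feed-forward layer has $|\V|$ output coordinates. Some
such convention is necessary: the logits lie in a subspace of dimension at most $d$, which
for $d<|\V|-1$ cannot approximate a general language \citep{yang2018}.

\section{Setup}\label{sec:setup}
A \emph{document} is a string over $\V$ that stops at its first \texttt{<EOS>} or at length
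$n$, whichever comes first. Let $\Omega$ be the set of documents, so that
$n\le|\Omega|\le|\V|^n$. A \emph{history} is a proper prefix of a document, possibly empty.
By the chain rule, every next-token model $p$ defines a distribution on $\Omega$. We write
$p(\bs)$ for the probability that the document begins with $\bs$, so that
$p(\y\mid\x)=p(\x\circ\y)/p(\x)$.

\paragraph{Latent Task Sampling:} A task $a$ is drawn from a prior $q(a)$ with countable
support $\Theta$.

\paragraph{Document Generation:} Tokens are drawn successively from $q(\bt\mid\h,a)$. The
language is the mixture $q(\bs)=\sum_a q(a)\,q(\bs\mid a)$.

\medskip
We keep the standing assumption of \citet{jiao2026a} that, for some $b>0$,
\begin{align}\label{eq:b}
q(\h\circ\bt)\ge b\qquad\text{for every history $\h$ and every $\bt\in\V$}.
\end{align}
As in that paper, constants in $\mathcal{O}(\cdot)$ may depend on $b$. Summing over $\Omega$
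shows that $nb\le1$. Throughout, a response $\y$ has $r\ge1$ tokens, and the prompt followed
by $\y$ is a prefix of a document.

\begin{definition}[Dominant Task and Ambiguity]
For a prompt $\x$, let $\theta_{\x}$ maximize $q(\cdot\mid\x)$ over $\Theta$, and put
$\A(\x)=1-q(\theta_{\x}\mid\x)$.
\end{definition}

\section{Pretraining via Auto-Regression}\label{sec:pre}
Let $\omega^{(1)},\dots,\omega^{(N)}$ be independent documents with law $q$. The pretrained
model $\hat p$ minimizes over $\mathcal{T}(W,1)$ the next-token loss
\begin{align}\label{eq:loss}
\widehat{\mathcal{L}}(p)
=-\frac1{Nn}\sum_{i=1}^N\sum_j\ln p\big(\omega^{(i)}_j\mid\omega^{(i)}_{<j}\big)
=-\frac1{Nn}\sum_{i=1}^N\ln p\big(\omega^{(i)}\big).
\end{align}

\begin{assumption}[Separable Token Representation]\label{as:token}
The embeddings are distinct and have Euclidean norm at most $\alpha$.
\end{assumption}

We use the positional encoder of \citet{jiao2026a}, namely $\bm{P}_{:,k}=2k\alpha\bm{1}$, and
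any width $W\ge\max\{d,|\V|^n\}$. This includes their choice $W=\mathcal{O}(|\V|^{n+1})$.

\begin{theorem}\label{thm:pre}
Under Assumption~\ref{as:token}, for each $\delta\in(0,1)$ the following holds with
probability at least $1-\delta$. For all prompts $\x$ and responses $\y$,
\begin{align}\label{eq:pre}
\big|\hat p(\y\mid\x)-q(\y\mid\x)\big|\le\EN
:=\frac1b\sqrt{\frac{2|\V|^n\ln(N+1)+2\ln(1/\delta)}{N}}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:pre}. It uses only
$\widehat{\mathcal{L}}(\hat p)\le\widehat{\mathcal{L}}(q)$. It therefore also covers minimization
subject to $p\ge b$, and any network meeting this inequality when the minimum is not attained.

Since $\ln(N+1)\le\sqrt N$, $n^{1/4}\le|\V|^{n/2}$ and $n\le1/b$, we have
\begin{align}\label{eq:rate}
\EN\le\frac{\sqrt2}{b}\cdot\frac{|\V|^{n+2}}{\sqrt[4]{Nn}}
+\frac{\sqrt2}{b^{3/2}}\sqrt{\frac{\ln(1/\delta)}{Nn}}.
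\end{align}
Thus Theorem~\ref{thm:pre} contains Theorem~10 and Corollary~11 of \citet{jiao2026a}.
All later theorems hold on the single event~\eqref{eq:pre}.

\section{LLMs' Comprehension}\label{sec:zero}
The zero-shot bound, Theorem~12 of \citet{jiao2026a}, follows at once.

\begin{theorem}\label{thm:zero}
Under Assumption~\ref{as:token}, with probability at least $1-\delta$,
\[
\big|\hat p(\y\mid\x)-q(\y\mid\x,\theta_{\x})\big|\le\EN+\A(\x).
\]
\end{theorem}
\begin{proof}
For any prompt $\cP$ we have $q(\y\mid\cP)=\sum_aq(a\mid\cP)\,q(\y\mid\cP,a)$. Hence, for
every $\xi\in[0,1]$,
\begin{align}\label{eq:mix}
\big|q(\y\mid\cP)-\xi\big|\le\sum_{a:\;q(\y\mid\cP,a)\ne\xi}q(a\mid\cP).
\end{align}
Take $\cP=\x$ and $\xi=q(\y\mid\x,\theta_{\x})$, and add~\eqref{eq:pre}.
\end{proof}

\section{In-Context Learning}\label{sec:icl}
An ICL prompt consists of $m\ge1$ demonstrations $\bs^{(i)}=\x^{(i)}\circ\y^{(i)}$, each
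followed by a delimiter, and then the query:
\[
\PI=\bs^{(1)}\circ\bt^{(1)}_{delim}\circ\cdots\circ\bs^{(m)}\circ\bt^{(m)}_{delim}\circ\x.
\]

\begin{assumption}[Task Consistency]\label{as:cons}
One task governs the demonstrations and the query, and $\theta_{\x}$ maximizes
$q(\cdot\mid\bs^{(i)})$ for every $i\in[m]$.
\end{assumption}

\begin{assumption}[Delimiters]\label{as:delim}
The delimiters contribute to the likelihood of the prompt a factor $\Gamma>0$ that does not
depend on the tasks governing the other tokens.
\end{assumption}

\citet{jiao2026a} obtain this factor by letting dedicated tasks emit the delimiters, and
then apply Bayes' rule to the resulting likelihood. Their proofs make no other use of
those tasks, so we assume only the factorization.

\begin{assumption}[Nearly Markov]\label{as:markov}
There is $\phi\ge0$ such that, for every task $a$, token $\bt$ and history
$\h\circ\bt_{delim}\circ\bs$,
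\[
e^{-\phi}q(\bt\mid\bs,a)\le q(\bt\mid\h\circ\bt_{delim}\circ\bs,a)\le e^{\phi}q(\bt\mid\bs,a).
\]
\end{assumption}

A prompt has at most $n$ tokens. Erasing the history at every delimiter therefore changes
its likelihood by a factor in $[e^{-n\phi},e^{n\phi}]$ in total. For the response the factor
lies in $[e^{-r\phi},e^{r\phi}]$. Since probabilities are at most one, any prompt $\cP$ ending
in $\bt_{delim}\circ\x$ satisfies
\begin{align}\label{eq:reset}
\big|q(\y\mid\cP,a)-q(\y\mid\x,a)\big|\le1-e^{-r\phi}\le r\phi.
\end{align}
These estimates are obtained token by token, so they also hold when the task varies along
the string.

\begin{assumption}[Bounded Prior Imbalance]\label{as:prior}
There is a constant $c$ with $q(a)\le c\,q(a')$ for all $a,a'\in\Theta$.
\end{assumption}

\begin{theorem}\label{thm:icl}
Let Assumptions~\ref{as:token} and~\ref{as:cons}--\ref{as:prior} hold, and put
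\[
\eps_{\mathrm{ICL}}=\frac1{1-\A(\x)}\max_{i\in[m]}\frac{\A(\bs^{(i)})}{1-\A(\bs^{(i)})}.
\]
With probability at least $1-\delta$,
\[
\big|\hat p(\y\mid\PI)-q(\y\mid\x,\theta_{\x})\big|
\le\EN+r\phi+e^{2n\phi}(c\,\eps_{\mathrm{ICL}})^m\A(\x).
\]
\end{theorem}
The proof is in Appendix~\ref{app:icl}. The result implies Theorem~17 of
\citet{jiao2026a}, which has $e^{2nm\phi}$ in place of $e^{2n\phi}$.

\section{Chain-of-Thought}\label{sec:cot}
Each demonstration now has $L$ reasoning steps,
$\bm{Y}^{(i)}=\y^{(i)}_1\circ\cdots\circ\y^{(i)}_L$, and the prompt is
\[
\PC=\x^{(1)}\circ\bm{Y}^{(1)}\circ\bt^{(1)}_{delim}\circ\cdots\circ
\x^{(m)}\circ\bm{Y}^{(m)}\circ\bt^{(m)}_{delim}\circ\x.
\]
Put $\x^{(0)}=\x$, and let $\cP_i$ be the part of the prompt that precedes $\x^{(i)}$. The
local history of step $j$ in demonstration $i$ is
$\h_{ij}=\x^{(i)}\circ\y^{(i)}_1\circ\cdots\circ\y^{(i)}_{j-1}$.

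A \emph{path} $\bth=(\theta_1,\dots,\theta_L)\in\Theta^L$ assigns the task $\theta_j$ to step
$j$, both in the demonstrations and in the response $\y=\y_1\circ\cdots\circ\y_L$. Given the
path, the tasks of the queries $\x^{(i)}$ are independent, with laws $\kappa_i(\cdot\mid\bth)$.
Thus
\begin{gather}
q(\PC\mid\bth)=\Gamma\prod_{i=0}^m\Big\{\sum_a\kappa_i(a\mid\bth)\,q(\x^{(i)}\mid\cP_i,a)\Big\}
\prod_{i=1}^m\prod_{j=1}^Lq(\y^{(i)}_j\mid\cP_i\circ\h_{ij},\theta_j),\label{eq:lik}\\
q(\y\mid\h,\bth)=\prod_{j=1}^Lq(\y_j\mid\h\circ\y_1\circ\cdots\circ\y_{j-1},\theta_j).\notag
\end{gather}

\paragraph{Distribution Shift}
As in \citet{jiao2026a}, the pretraining task $a$ is identified with the constant path
$\bar a=(a,\dots,a)$. Hence $q(\PC\mid\bar a)=q(\PC\mid a)$ and $q(\bar a)=q(a)$, while
$q(\bth)=0$ for every nonconstant path. At inference time the paths have another prior
$\tilde q$. The conditional laws given a path are unchanged, so
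$\tilde q(\y\mid\x,\bth)=q(\y\mid\x,\bth)$.

\begin{definition}[Prior Mismatch]
Let $\mathscr{S}=\{\bth\in\Theta^L:q(\PC\mid\bth)>0\}$, and put
\[
\Delta=\sum_{\bth\in\mathscr{S}}\big|\tilde q(\bth)-q(\bth)\big|,\qquad
\mathcal{M}=\max\big\{q(\PC)^{-1},\tilde q(\PC)^{-1}\big\}.
\]
\end{definition}

The ambiguity of a step is measured by a local prior $\pi_{ij}$ on $\Theta$ and its Bayes
update
\[
\pi^+_{ij}(a)\propto\pi_{ij}(a)\,q(\y^{(i)}_j\mid\h_{ij},a).
\]
The choice of \citet{jiao2026a} is $\pi_{ij}=q(\cdot\mid\h_{ij})$, which gives
$\pi^+_{ij}=q(\cdot\mid\h_{ij}\circ\y^{(i)}_j)$. We allow any local priors for which the update
is defined. As in their setting, the \emph{target path} $\bth^\star$ is common to the
demonstrations: $\theta^\star_j$ maximizes $\pi^+_{ij}$ for every $i$. The ambiguity
coefficient is
\[
\eps=\max_{i\in[m],\,j\in[L]}\frac{1-\pi^+_{ij}(\theta^\star_j)}{\pi^+_{ij}(\theta^\star_j)}.
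\]

\begin{assumption}[$K$-separation]\label{as:sep}
For some $K\in[L]$, distinct paths in $\mathscr{S}$ differ in at least $K$ positions.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
There are $c_1,c_2>0$ with the following properties.
\begin{itemize}
\item[(i)] Path parity: $\tilde q(\bth)\le c_1\tilde q(\bth')$ for distinct
$\bth,\bth'\in\mathscr{S}$.
\item[(ii)] Step parity: $\pi_{ij}(\theta^\star_j)\le c_1\pi_{ij}(a)$ for all $i,j$ and all
$a\ne\theta^\star_j$ with $\bar a\in\mathscr{S}$.
\item[(iii)] Likelihood floor: $\sum_a\kappa_i(a\mid\bth^\star)\,q(\x^{(i)}\mid a)\ge c_2$ for
$0\le i\le m$.
\end{itemize}
\end{assumption}

\citet{jiao2026a} require step parity for all pairs of tasks with $q(\h_{ij}\mid a)>0$. This
implies (ii), because $\bar a\in\mathscr{S}$ gives $q(\h_{ij}\mid a)>0$ by
Assumption~\ref{as:markov}. Their proof bounds $q(\x^{(i)}\mid a)$ below by $c_2$ for every
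query task that can occur, which implies (iii). Their displayed floor has a supremum over
$a$ instead; Appendix~\ref{app:more} shows that this cannot be the intended reading.

\begin{theorem}\label{thm:cot}
Let Assumptions~\ref{as:token}, \ref{as:delim}, \ref{as:markov}, \ref{as:sep}
and~\ref{as:reg} hold, with $c_1\eps<1$. Put
\[
T=c_1c_2^{-(m+1)}e^{2n\phi}(c_1\eps)^{mK}.
\]
With probability at least $1-\delta$,
\begin{align}\label{eq:cot}
\big|\hat p(\y\mid\PC)-\tilde q(\y\mid\x,\bth^\star)\big|\le\EN+r\phi+\frac{\Delta}{q(\PC)}+T.
\end{align}
In particular, with $C=c_1e^{2n(L-K)\phi}c_2^{-(m+1)}/(1-c_1\eps)$, the error is at most
\begin{align}\label{eq:orig}
\mathcal{O}\Big(\frac{|\V|^{n+2}r}{\sqrt[4]{Nn}}\Big)
+\mathcal{O}\Big(\sqrt{\frac{r^2\ln(1/\delta)}{Nn}}\Big)
+r\phi+\mathcal{M}\Delta+C\,(e^{2n\phi}c_1\eps)^{mK}.
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:cot}.

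\paragraph{Comparison with the original bound}
Formula~\eqref{eq:orig} is Theorem~26 of \citet{jiao2026a}, with the same constant $C$. The
condition $c_1\eps<1$ is implicit there, since otherwise $C$ is negative or undefined. The
original proof bounds the total weight of the paths at distance $k$ from $\bth^\star$ by
$(c_1\eps)^{mk}$, without accounting for the choice of the $k$ positions. Our proof does not
need that estimate.

\subsection{More Discussions}
Two features of the statement limit what it says about reasoning.

First, suppose that $\bth^\star$ is not constant. Then the left side of
Lemma~\ref{lem:post} below equals one, so the right side of~\eqref{eq:cot} is at least one,
and so is~\eqref{eq:orig}. The bound is true in this case, but it gives no evidence that the
model composes tasks in ways unseen during pretraining.

Second, suppose that $L\ge2$, that $\pi_{ij}=q(\cdot\mid\h_{ij})$, and that step parity holds
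for all pairs of tasks in the support. Then $\pi^+_{i1}=\pi_{i2}$. If this law has two atoms,
parity gives $\eps\ge1/c_1$. Hence $c_1\eps<1$ forces it, and every later local posterior, to
be a point mass. This is why we allow other local priors. Our proof makes no use of this
degeneracy.

\appendix
\section{Appendices Structure}
Appendices~\ref{app:pre}, \ref{app:icl} and~\ref{app:cot} prove Theorems~\ref{thm:pre},
\ref{thm:icl} and~\ref{thm:cot}. Appendix~\ref{app:mem} proves the memorization lemma used in
Appendix~\ref{app:pre}, and depends on nothing else. Appendix~\ref{app:more} gives the example
concerning the likelihood floor.

\section{Pretraining via Auto-Regression}\label{app:pre}
\begin{proof}[Proof of Theorem~\ref{thm:pre}]
By~\eqref{eq:b} and Lemma~\ref{lem:mem}, the class $\mathcal{T}(W,1)$ contains $q$, so
$\widehat{\mathcal{L}}(\hat p)\le\widehat{\mathcal{L}}(q)$. Let $\hat\tau$ be the empirical
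distribution of the $N$ documents. By~\eqref{eq:loss}, this inequality reads
$\KL(\hat\tau\|\hat p)\le\KL(\hat\tau\|q)$. Two applications of Pinsker's inequality give
\begin{align}\label{eq:tv}
\TV(\hat p,q)\le\TV(\hat\tau,\hat p)+\TV(\hat\tau,q)\le\sqrt{2\KL(\hat\tau\|q)}.
\end{align}

A given corpus with empirical distribution $\tau$ has probability
\[
\prod_{\omega}q(\omega)^{N\tau(\omega)}=e^{-N\KL(\tau\|q)}\prod_{\omega}\tau(\omega)^{N\tau(\omega)}.
\]
The last product is the probability of that corpus under $\tau$. Summing over such corpora
gives $\mathbb{P}(\hat\tau=\tau)\le e^{-N\KL(\tau\|q)}$. There are at most $(N+1)^{|\Omega|}$
possible $\tau$, so with probability at least $1-\delta$,
\begin{align}\label{eq:types}
N\KL(\hat\tau\|q)\le|\V|^n\ln(N+1)+\ln(1/\delta).
\end{align}

To condition on $\x$, define on $\Omega$ the function
\[
f(\omega)=\mathbf{1}\{\omega\text{ begins with }\x\circ\y\}
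-\hat p(\y\mid\x)\,\mathbf{1}\{\omega\text{ begins with }\x\}.
\]
It has mean zero under $\hat p$, and its values lie in an interval of length one. Therefore
\[
q(\x)\,\big|q(\y\mid\x)-\hat p(\y\mid\x)\big|
=\Big|\sum_\omega f(\omega)\{q(\omega)-\hat p(\omega)\}\Big|\le\TV(\hat p,q).
\]
Now use $q(\x)\ge b$, \eqref{eq:tv} and~\eqref{eq:types}.
\end{proof}

\section{Proof for In-Context Learning}\label{app:icl}
\begin{proof}[Proof of Theorem~\ref{thm:icl}]
By \eqref{eq:pre}, \eqref{eq:mix} and~\eqref{eq:reset}, the error is at most
$\EN+r\phi+\sum_{a\ne\theta_{\x}}q(a\mid\PI)$. Divide the last sum by
$q(\theta_{\x}\mid\PI)\le1$, cancel $\Gamma$, and erase the history at each delimiter:
\begin{align*}
\sum_{a\ne\theta_{\x}}q(a\mid\PI)
&\le e^{2n\phi}\sum_{a\ne\theta_{\x}}\frac{q(a\mid\x)}{q(\theta_{\x}\mid\x)}
\prod_{i=1}^m\frac{q(\bs^{(i)}\mid a)}{q(\bs^{(i)}\mid\theta_{\x})}.
\end{align*}
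By Bayes' rule and Assumptions~\ref{as:cons} and~\ref{as:prior}, the $i$-th factor of the
product is at most
\[
c\,\frac{q(a\mid\bs^{(i)})}{q(\theta_{\x}\mid\bs^{(i)})}
\le c\,\eps_{\mathrm{ICL}}\{1-\A(\x)\}.
\]
The remaining sum equals $\A(\x)/\{1-\A(\x)\}$. Since $m\ge1$, the theorem follows.
\end{proof}

\section{Proof for Chain-of-Thought}\label{app:cot}
\begin{lemma}\label{lem:post}
Under the hypotheses of Theorem~\ref{thm:cot}, with $\rho=\Delta/q(\PC)$,
\[
\sum_{a:\;\bar a\ne\bth^\star}q(a\mid\PC)\le\rho+T.
\]
\end{lemma}
\begin{proof}
We may assume $T<1$. Let $B$ be the set of constant paths in $\mathscr{S}$ other than
$\bth^\star$. Define two measures on paths, with the same denominator:
\[
u(\bth)=\frac{\tilde q(\bth)\,q(\PC\mid\bth)}{q(\PC)},\qquad
v(\bth)=\frac{q(\bth)\,q(\PC\mid\bth)}{q(\PC)}.
\]
We must bound $v(B)$. Likelihoods are at most one and vanish outside $\mathscr{S}$, so
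$\sum_{\bth}|u(\bth)-v(\bth)|\le\rho$.

\medskip\noindent\textbf{Step 1: one competing path.}
Erase the history at each delimiter in~\eqref{eq:lik}. Bound the query factors above by one
for $\bar a$, and below by the likelihood floor for $\bth^\star$. This gives
\begin{align*}
q(\PC\mid\bar a)&\le\Gamma e^{n\phi}\prod_{i,j}q(\y^{(i)}_j\mid\h_{ij},a),\\
q(\PC\mid\bth^\star)&\ge\Gamma e^{-n\phi}c_2^{m+1}\prod_{i,j}q(\y^{(i)}_j\mid\h_{ij},\theta^\star_j).
\end{align*}
The last product is positive because $\pi^+_{ij}(\theta^\star_j)>0$, so
$\bth^\star\in\mathscr{S}$. By path parity, every $\bar a\in B$ satisfies
\begin{align}\label{eq:one}
u(\bar a)\le c_1c_2^{-(m+1)}e^{2n\phi}\,u(\bth^\star)\prod_{j=1}^Lw_j(a),
\qquad
w_j(a):=\prod_{i=1}^m\frac{q(\y^{(i)}_j\mid\h_{ij},a)}{q(\y^{(i)}_j\mid\h_{ij},\theta^\star_j)}.
\end{align}

\noindent\textbf{Step 2: summing over $B$.}
Put $\eta=(c_1\eps)^m<1$. Clearly $w_j(\theta^\star_j)=1$. Bayes' rule and step parity give
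\[
\sum_{\bar a\in B,\ a\ne\theta^\star_j}w_j(a)
\le\sum_{a\ne\theta^\star_j}\prod_{i=1}^m\frac{c_1\pi^+_{ij}(a)}{\pi^+_{ij}(\theta^\star_j)}
\le\prod_{i=1}^m\sum_{a\ne\theta^\star_j}\frac{c_1\pi^+_{ij}(a)}{\pi^+_{ij}(\theta^\star_j)}
\le\eta.
\]
Each $\bar a\in B$ differs from $\bth^\star$ in at least $K$ positions, and $w_j(a)\le\eta$ at
each of them. If $a\ne\theta^\star_1$, then $\prod_jw_j(a)\le w_1(a)\,\eta^{K-1}$, and these
terms sum to at most $\eta^K$. The one remaining term, $a=\theta^\star_1$, is at most $\eta^K$
and can occur only if $\bth^\star$ is not constant. Let $\gamma=1$ if $\bth^\star$ is constant
and $\gamma=2$ otherwise. Summing~\eqref{eq:one} gives $u(B)\le\gamma T\,u(\bth^\star)$.

\medskip\noindent\textbf{Step 3: changing the prior.}
Since $\bth^\star\notin B$,
\[
v(B)\le\gamma T\,u(\bth^\star)+\sum_{\bth\in B}|u(\bth)-v(\bth)|
\le\gamma T\,v(\bth^\star)+\max\{1,\gamma T\}\,\rho.
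\]
If $\bth^\star$ is constant, the right side is at most $T+\rho$. Otherwise $v(\bth^\star)=0$
and $v(B)=1$, so $1\le\max\{1,2T\}\rho$. Then either $\rho\ge1$, or
$(\rho+T)^2\ge2T\rho\ge1$. In both cases $v(B)=1\le\rho+T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cot}]
Consider the four numbers
\[
\hat p(\y\mid\PC),\qquad q(\y\mid\PC),\qquad q(\y\mid\PC,\bth^\star),\qquad
q(\y\mid\x,\bth^\star)=\tilde q(\y\mid\x,\bth^\star).
\]
The first gap is at most $\EN$ by Theorem~\ref{thm:pre}. The second is at most $\rho+T$
by~\eqref{eq:mix} and Lemma~\ref{lem:post}. The third is at most $r\phi$
by~\eqref{eq:reset}. This proves~\eqref{eq:cot}. To obtain~\eqref{eq:orig},
use~\eqref{eq:rate}, $\rho\le\mathcal{M}\Delta$ and $T\le C(e^{2n\phi}c_1\eps)^{mK}$. The last
inequality holds because $mK\ge1$, $L\ge K$ and $0\le c_1\eps<1$.
\end{proof}

\section{Memorization}\label{app:mem}
\begin{lemma}\label{lem:mem}
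Let Assumption~\ref{as:token} hold, and let $p(\cdot\mid\h)$ be a strictly positive
distribution on $\V$ for each history $\h$. Some Transformer of depth one, with one head of
size one and at most $|\V|^n$ hidden units, outputs $p(\cdot\mid\h)$ at every history.
\end{lemma}
\begin{proof}
\textbf{Step 1: attention separates histories.}
Since $\|2\alpha\bm{1}\|_2=2\alpha\sqrt d>2\alpha$, the vectors $\bt+2k\alpha\bm{1}$, indexed by
an embedding $\bt$ and a position $k\in[n]$, are distinct and nonzero. Choose a unit vector
$\bm{e}$, avoiding finitely many hyperplanes, so that the numbers
$z(\bt,k)=\bm{e}^\top(\bt+2k\alpha\bm{1})$ are also distinct and nonzero. For real
$\lambda,\mu$, set
\[
\bm{W}^{(K)}=\bm{W}^{(V)}=\bm{e}^\top,\qquad\bm{W}^{(Q)}=\lambda\bm{e}^\top,\qquad
\bm{W}^{(O)}=\mu\bm{e}.
\]
For a history $\h$, let $(\bt_1,\dots,\bt_k)$ be the input up to the position that is read.
Put $z_j=z(\bt_j,j)$ and $G_{\h}(\xi)=\sum_{j\le k}\exp(\xi z_j)$. The attention output
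$\bm{H}(\h)$ at that position satisfies
\[
\bm{e}^\top\bm{H}(\h)=F_{\h}(\lambda,\mu):=z_k+\mu\,(\ln G_{\h})'(\lambda z_k).
\]
Suppose that $F_{\h}$ and $F_{\h'}$ agree on $\R^2$. Taking $\mu=0$ shows that the two
histories have the same $z_k$, and hence the same $k$. Since $z_k\ne0$, the functions
$\ln G_{\h}$ and $\ln G_{\h'}$ have the same derivative. Both equal $\ln k$ at zero, so
$G_{\h}=G_{\h'}$. Distinct exponentials are linearly independent, so the two sets $\{z_j\}$
coincide. Each $z_j$ determines its token and position, and thus $\h=\h'$.

The finitely many differences $F_{\h}-F_{\h'}$ with $\h\ne\h'$ are therefore real analytic
functions on $\R^2$, none identically zero. Their product is not identically zero either.
Fix $(\lambda,\mu)$ where it does not vanish.

\medskip\noindent\textbf{Step 2: the feed-forward layer interpolates.}
List the $J\le|\V|^n$ histories so that the numbers $f_i=\bm{e}^\top\bm{H}(\h_i)$ strictly
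increase, and put $f_0=f_1-1$. Let hidden unit $l\in[J]$ compute
$(\bm{e}^\top\bm{H}-f_{l-1})_+$. The matrix of activations $R_{l,i}=(f_i-f_{l-1})_+$ is
triangular with positive diagonal, and so is invertible.

Let $\bm{g}_i\in\R^d$ be the vector $(\ln p(\bt\mid\h_i))_{\bt\in\V}$ followed by zeros, and let
$\bm{U}$ have columns $\bm{g}_i-\bm{H}(\h_i)$. With $\bm{W}^{(2)}=\bm{U}\bm{R}^{-1}$ and
$\bm{b}^{(2)}=\bm{0}$, the layer, residual term included, maps $\bm{H}(\h_i)$ to $\bm{g}_i$.
Projecting onto the first $|\V|$ coordinates and applying the softmax gives
$p(\cdot\mid\h_i)$.
\end{proof}

\section{More Discussions}\label{app:more}
We show that~\eqref{eq:orig} fails if the likelihood floor is weakened to
$\sup_aq(\x^{(i)}\mid a)\ge c_2$. Take $m=L=K=1$, $n=5$ and $\Theta=\{a,a'\}$, with both priors
uniform. Given the task, tokens are independent and identically distributed until the
document stops. Let $\x^{(1)},\y^{(1)}_1,\bt_{delim},\x$ be four distinct tokens. For
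$0<s<1$, give them probabilities $\frac15(1,1,1,s)$ under $a$ and $\frac15(1,s,1,1)$ under
$a'$, with the remaining mass on \texttt{<EOS>}.

Then $\phi=\Delta=0$, $c_1=1$, $\bth^\star=a$ and $\eps=s$, and the weakened floor holds with
$c_2=1/5$. The posterior given the whole prompt is uniform. For the response
$\y=\y^{(1)}_1$, Theorem~\ref{thm:pre} shows that the error tends in probability to
$(1-s)/10$ as $N\to\infty$. The bound~\eqref{eq:orig} tends to $25s/(1-s)$, which is smaller
for small $s$.

\end{document}
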